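# Learnability Beyond AC⁰ Without Boosting or Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Jackson, Klivans and Servedio that constant-depth circuits with polylogarithmically many majority gates are learnable from uniform random examples in quasipolynomial time. We recover their full time bound, and the learner is the Perceptron algorithm run over low-degree parities. The proof uses no boosting, no change of distribution and no switching lemma. Its main step is a rank argument showing that a bounded function which equals a low-degree polynomial on most inputs has a small Fourier tail, however large the polynomial is on the remaining inputs.

## 1 Introduction

### 1.1 Motivation

In 2002 Jackson, Klivans and Servedio [14] showed that $\mathsf{AC}^0$ remains learnable in quasipolynomial time when a few majority gates are placed anywhere in the circuit. Under a cryptographic assumption, they also showed that the number of these gates cannot be substantially increased. Their theorem thus marks a natural boundary of uniform distribution learning. Its proof rests on several substantial results from circuit complexity and learning theory, and one may ask how much of this machinery is needed. We show that elementary linear algebra and two classical polynomial constructions suffice.

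### 1.2 Previous Results

Linial, Mansour and Nisan [16] learned $\mathsf{AC}^0$ by deriving a Fourier tail bound from Håstad's switching lemma [11]. Tal [22] obtained the optimal tail bound using the later multi-switching lemma [12].

The proof of Jackson *et al.* has four steps.

1. A theorem of Beigel [2] replaces all the majority gates by one at the root.
2. The discriminator lemma [9] gives, for every distribution, an input to that gate which is correlated with the target.
3. If the distribution is smooth, the bound of [16] turns this input into a correlated low-degree parity.
4. A boosting algorithm which keeps its distributions smooth combines these parities into an accurate hypothesis.

Gopalan and Servedio [7] later treated circuits with a small number of arbitrary threshold gates by proving Fourier concentration for the target itself. That approach cannot give the polylogarithmic dependence on $1/\epsilon$ in the exponent of [14], because majority already requires degree polynomial in $1/\epsilon$.

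A separate line of work [20, 3, 23, 1, 10] gives simple constructions of low-degree polynomials which *equal* an $\mathsf{AC}^0$ function on most inputs. Over the reals these polynomials can be enormous where they err, so they are not themselves good approximations in mean square. We know of no earlier derivation of the Fourier tail bound from them.

### 1.3 Our Results

We reprove the main theorem of [14], given there informally as Theorem 1 and precisely as Theorem 11. Our precise statement is in Section 3.3.

**Theorem 1** *For circuits of constant depth and size $2^{\mathrm{polylog}\,n}$ with $\mathrm{polylog}\,n$ majority gates, quasipolynomial time suffices for learning from uniform random examples.*

For size $s$, depth $d$, $m$ majority gates and error $\epsilon$, we obtain their bound
$$n^{O\left((m(\log s)^{2d+1}+\log(1/\epsilon))^{d+1}\right)},$$
and in fact a bound whose exponent is linear in $\log(1/\epsilon)$. The proof consists of four short lemmas, all proved here. It assumes no result from circuit complexity or learning theory.

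### 1.4 Our Approach

There are two simplifications. The first removes the switching lemma. Consider the matrix of multiplication by a bounded function $g$ in the parity basis. If $g$ had degree $k$, this matrix would vanish between levels more than $k$ apart. Altering a function on a few inputs is a low-rank change to its matrix, and rank does not depend on the size of the alterations. So if $g$ equals a degree-$k$ polynomial on most inputs, the blocks between distant levels have both low rank and bounded norm. This bounds the Fourier tail of $g$ (Lemma 2).

The second removes weak learning and boosting. We write down a real-valued linear combination $F$ of $\mathsf{AC}^0$ functions such that $fF\geq 1$ everywhere, where $f$ is the target. Unlike $f$, the function $F$ has a rapidly decaying Fourier tail. The usual Perceptron analysis, with $F$ as the comparison vector, then gives an accurate hypothesis directly.

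The closest precedent we know for Lemma 2 is the work of Grebennikov [8] on the polynomial Littlewood–Offord problem. It bounds Fourier coefficients of low-degree rational functions through the rank and operator norm of an associated matrix. Dimension arguments against parity go back to Smolensky [21] and Aspnes *et al.* [1], and our use of multiplication operators was suggested by the recent work [19] on the Gotsman–Linial conjecture. The contribution here is the passage from agreement on most inputs to an exponentially small tail, and the resulting proof of the learning theorem.

The other three lemmas use known ideas. Lemma 3 is the construction of [3, 23, 1] with the error reduction of Harsha and Srinivasan [10]. Lemma 5 condenses into one formula the use of Newman's polynomial [17] by Beigel, Reingold and Spielman [4] and Beigel [2]; see [15] for another use of this technique in learning. Lemma 6 is Novikoff's argument [18] in its form for inseparable data [5, 6], with a random stopping time [13].

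### 1.5 Organization

Section 2 fixes notation. Sections 3.1–3.3 contain the proof, and Section 3.4 discusses variants.

## 2 Preliminaries

Logarithms have base 2. Functions are defined on $\{-1,1\}^n$, and $x$ is uniformly distributed. The parities $\chi_A(x)=\prod_{i\in A}x_i$ are an orthonormal basis for the inner product $\langle g,h\rangle=E[gh]$, whose norm we denote by $\|g\|$. We write
$$\hat g(A)=\langle g,\chi_A\rangle,\qquad g^{\leq K}=\sum_{|A|\leq K}\hat g(A)\chi_A,\qquad g^{>K}=g-g^{\leq K}.$$
Let $Z_u$ denote a sum of $u$ independent uniform signs. By the standard bound on the central binomial coefficient, $Z_u$ takes any given value with probability at most $1/\sqrt u$.

Circuits have AND, OR and majority gates of unbounded fan-in. Wires carry values in $\{0,1\}$ and may be negated at no cost. The inputs are constants and the bits $(1-x_i)/2$. The *depth* of a gate is the largest number of gates on a path ending at it. Every gate has a path to the root, whose depth is the depth $d$ of the circuit.

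The *size* $s\geq2$ is the number of wires. It therefore bounds the depth, the fan-in, the number of gates and the number of variables read. If size instead bounds only the number of gates and their fan-in, there are at most $s^2$ wires, which affects only the constant $c$ in Theorem 7. Throughout we put
$$\ell=\lceil\log 4s\rceil .$$

### 2.1 The Learning Model

The target $f$ is $1$ where the circuit outputs 1 and $-1$ elsewhere. The learner receives $0<\epsilon,\delta<1$ and independent examples $(x,f(x))$ with $x$ uniform. It *learns $f$ to error $\epsilon$* if, with probability at least $1-\delta$, its hypothesis $h$ satisfies $\Pr[h(x)\neq f(x)]\leq\epsilon$. In running times we assume $n\geq2$.

## 3 The algorithm

Section 3.1 bounds the Fourier tails of circuits without majority gates. Section 3.2 represents the target as the sign of a linear combination of such circuits. Section 3.3 shows that the Perceptron learns any function with such a representation.

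### 3.1 Fourier tails from rank

**Lemma 2** *Let $g:\{-1,1\}^n\to[-1,1]$, and let $P$ be a real polynomial of degree at most $k$ with $\Pr[g(x)\neq P(x)]\leq\eta$. Then*
$$\sum_{S}\hat g(S)^2\,\Pr[Z_{|S|}>k]\;\leq\; n\eta .$$

**Proof:** For a function $h$, let $M_h$ be the matrix of multiplication by $h$ in the parity basis. Its $(A,B)$ entry is $\langle\chi_A,h\chi_B\rangle=\hat h(A\triangle B)$. It is symmetric, and its eigenvalues are the $2^n$ values $h(x)$. Hence $M_g$ has operator norm at most 1, and $M_{g-P}$ has rank at most $\eta2^n$.

For $0\leq j<n$, consider the submatrix of $M_g$ with columns $|B|=j$ and rows $|A|>j+k$. In these positions $|A\triangle B|>k$, so $\hat P(A\triangle B)=0$. Thus it is also a submatrix of $M_{g-P}$. It therefore has at most $\eta2^n$ nonzero singular values, each at most 1, and so the squares of its entries sum to at most $\eta2^n$. Summing over $j$ gives
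$$\sum_{A,B:\ |A|-|B|>k}\hat g(A\triangle B)^2\leq n\eta2^n .$$
Substitute $A=B\triangle S$ and divide by $2^n$. For fixed $S$ and uniform $B$, each element of $S$ contributes an independent uniform sign to $|B\triangle S|-|B|$. So the coefficient of $\hat g(S)^2$ is $\Pr[Z_{|S|}>k]$. ■

The classical construction supplies the polynomial $P$.

**Lemma 3** *Let $g:\{-1,1\}^n\to\{0,1\}$ have a circuit of size at most $s$ and depth at most $d$ with no majority gates, and let $\lambda=(4\ell)^{2d}$. For each integer $t\geq1$ there is a polynomial $P$ of degree at most $2\lambda t$ with $\Pr[g(x)\neq P(x)]\leq8^{-t}$.*

**Proof:** Consider an OR gate. Choose $p$ uniformly from $\{2^{-1},\dots,2^{-\ell}\}$, keep each input independently with probability $p$, and let $Y$ be the sum of the inputs kept. If all inputs are 0 then $Y=0$. If $v\geq1$ inputs are 1, then one choice of $p$ has $1/4<vp\leq1/2$, and given this choice
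$$\Pr[Y=1]=vp(1-p)^{v-1}\geq vp(1-vp)\geq1/8 .$$
Take $16\ell^2$ independent copies $Y_i$ of $Y$. On any fixed Boolean input, $1-\prod_i(1-Y_i)$ differs from the OR with probability at most
$$\left(1-\frac1{8\ell}\right)^{16\ell^2}\leq4^{-\ell}\leq\frac1{32s}.$$
Treat negations by $y\mapsto1-y$ and AND gates by De Morgan's law, and compose along the circuit. The result is a random polynomial of degree at most $\lambda$. By a union bound over the gates, it errs on any fixed $x$ with probability at most $1/32$.

Now substitute $2t-1$ independent copies of this polynomial into the multilinear polynomial for majority on $2t-1$ bits. Once $t$ arguments of the latter are fixed to the same bit, it equals that bit for all Boolean values of the other arguments. By multilinearity it does so for all real values as well. Thus the result errs on $x$ only if at least $t$ copies err, which has probability at most $\binom{2t-1}{t}32^{-t}\leq8^{-t}$. Averaging over $x$, some outcome of the random choices gives the required $P$. ■

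Together the two lemmas give a tail bound of the kind proved in [16, 22].

**Corollary 4** *For $g,\lambda,t$ as in Lemma 3 and $K=36\lambda^2t$, we have $\|g^{>K}\|^2\leq s2^{-t}$.*

**Proof:** By discarding the variables which the circuit does not read, we may assume $n\leq s$.

Let $b\geq36\lambda^2$. At most $2\lambda+1\leq3\lambda$ possible values of $Z_b$ lie in $[-2\lambda,2\lambda]$, and each has probability at most $1/(6\lambda)$. By symmetry, $\Pr[Z_b>2\lambda]\geq1/4$.

Any $u>K$ signs can be split into $t$ blocks of size at least $36\lambda^2$, so $\Pr[Z_u>2\lambda t]\geq4^{-t}$. Lemmas 2 and 3 now give $4^{-t}\|g^{>K}\|^2\leq s8^{-t}$. ■

### 3.2 Summing over the values of the majority gates

We sum over all guesses for the values of the majority gates, with weights chosen so that the correct guess dominates. The weights come from Newman's polynomial
$$N(z)=\prod_{j=0}^{\ell-1}(z+2^j)^2 .$$
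For $1\leq z\leq2^\ell$ it satisfies
$$N(z)\geq1\qquad\text{and}\qquad0\leq N(-z)\leq N(z)/9. \tag{1}$$
Indeed, $|2^j-z|\leq2^j+z$ for every $j$, and $|2^j-z|\leq(2^j+z)/3$ for a $j$ with $2^j\leq z\leq2^{j+1}$.

**Lemma 5** *Let $f$ have a circuit of size $s$ and depth $d$ with at most $m$ majority gates, where $m\geq1$. Put $R=4m\ell^2$. There is a function $F=\sum_r c_rg_r$ such that*
$$f(x)F(x)\geq1\ \text{ for all }x,\qquad\sum_r|c_r|\leq4^{R^d},$$
*and each $g_r$ is a $\{0,1\}$-valued function with a circuit of size at most $s$, depth at most $d$ and no majority gates.*

**Proof:** Let $G_0$ be the root. Let $G_1,\dots,G_q$, with $q\leq m$, be the majority gates other than the root, and let $d_1,\dots,d_q\leq d-1$ be their depths. Each $G_i$, including $G_0$, tests whether at least $\theta$ of its input wires $y_1,\dots,y_u$ carry 1, for some $1\leq\theta\leq u\leq s$. So it outputs 1 exactly when the odd integer
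$$L_i=2(y_1+\dots+y_u)-(2\theta-1)$$
is positive.

Define the *weight* of a polynomial in the wire values to be the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative, and it bounds the absolute value of the polynomial. Each $L_i$ has weight at most $2^\ell$, so $N(\pm L_i)$ has weight at most $(2^{\ell+1})^{2\ell}\leq2^{4\ell^2}$.

For a guess $a\in\{-1,1\}^q$, let $L_i^a(x)$ be the value of $L_i$ when the outputs of $G_1,\dots,G_q$ are replaced by the constants $(1+a_1)/2,\dots,(1+a_q)/2$. Define
$$w_a=\prod_{i=1}^qN(a_iL_i^a)^{R^{d-d_i}},\qquad F=2\sum_aL_0^a\,w_a .$$

*The expansion of $F$.* Expand each summand into monomials in the wire values. For fixed $a$, a monomial is the AND of some of the wires entering $G_0,\dots,G_q$. To compute it, replace $G_1,\dots,G_q$ by their constants, delete $G_0$, and lead these wires into a new AND gate. This circuit has size at most $s$, depth at most $d$ and no majority gates. Since $R\geq m+\ell+1$, the total weight is at most
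$$2^{m+\ell+1}\cdot2^{4\ell^2mR^{d-1}}\leq4^{R^d}.$$

*The sign of $F$.* Fix $x$, and let $b$ be the correct guess on $x$. Then $fL_0^b\geq1$, and $b_iL_i^b\geq1$ for $i\geq1$. By (1), every factor of $w_b$ is at least 1.

For $a\neq b$, let $e$ be the least depth of a gate which $a$ guesses wrongly. If $d_i\leq e$ then $L_i^a=L_i^b$, since $L_i^a$ depends only on guesses at smaller depths. By (1), each factor of $w_a$ with $d_i\leq e$ is at most the corresponding factor of $w_b$, and one of them is smaller by a factor of at least $9^{R^{d-e}}$. The factors of $w_a$ with $d_i>e$ have product at most $2^{4\ell^2mR^{d-e-1}}=2^{R^{d-e}}$. Hence
$$0\leq w_a\leq(2/9)^{R^{d-e}}w_b\leq4^{-R}w_b .$$
There are fewer than $2^m$ wrong guesses, and $|L_0^a|\leq2^\ell$. Therefore $fF\geq2w_b(1-2^{m+\ell}4^{-R})\geq1$. ■

### 3.3 Learning with the Perceptron

The algorithm has parameters $K$ and $T$. It maintains a polynomial $Q$, initially 0, and reads $T$ examples. On each example $(x,f(x))$ with $f(x)Q(x)\leq0$ it performs the update
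$$Q\leftarrow Q+f(x)\sum_{|A|\leq K}\chi_A(x)\,\chi_A .$$
Let $Q_\tau$ be the polynomial after $\tau$ examples. The output is $\mathrm{sign}(Q_\tau)$ for a uniformly chosen $\tau\in\{0,\dots,T-1\}$. The function $F$ appears only in the analysis.

**Lemma 6** *Let $K\geq1$, and suppose that some function $F$ satisfies $fF\geq1$ everywhere, $\|F\|\leq W$ and $\|F^{>K}\|\leq\epsilon/8$. Then, given $K$ and $W$, one can learn $f$ to error $\epsilon$ in time $\mathrm{poly}(n^K,W,1/\epsilon,\log1/\delta)$.*

**Proof:** Let $D\leq(n+1)^K$ be the number of sets $A$ with $|A|\leq K$, and take $T=\lceil64DW^2/\epsilon^2\rceil$. An update on $x$ changes $\|Q\|^2$ by $2f(x)Q(x)+D\leq D$. It changes $\langle Q,F\rangle$ by
$$f(x)F^{\leq K}(x)\geq1-|F^{>K}(x)| .$$
So if the examples $x^1,\dots,x^T$ cause $U$ updates, Cauchy–Schwarz gives
$$U-\sum_{\tau=1}^T|F^{>K}(x^\tau)|\;\leq\;\langle Q_T,F\rangle\;\leq\;W\sqrt{TD}.$$
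Taking expectations and using $E|F^{>K}|\leq\|F^{>K}\|$, we get $E[U]/T\leq\epsilon/8+\epsilon/8=\epsilon/4$.

The example $x^{\tau+1}$ is independent of $Q_\tau$, and it causes an update whenever $\mathrm{sign}(Q_\tau)$ misclassifies it. Hence the output has expected error at most $E[U]/T\leq\epsilon/4$. By Markov's inequality, its error is at most $\epsilon/2$ with probability at least $1/2$.

Run the algorithm $\lceil\log(2/\delta)\rceil$ times, so that some run has error at most $\epsilon/2$ except with probability $\delta/2$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\delta))$ fresh examples estimate the errors of all the runs to within $\epsilon/4$, except with probability $\delta/2$. The hypothesis with the smallest estimate then has error at most $\epsilon$. ■

The main theorem follows by choosing the parameters.

**Theorem 7** *Let $m\geq1$. Circuits of size $s$ and depth $d$ with at most $m$ majority gates can be learned to error $\epsilon$ from uniform random examples in time $\mathrm{poly}(n^K,\log1/\delta)$, where*
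$$K\leq(c\log s)^{4d}\left((m\log^2s)^d+\log(1/\epsilon)\right)$$
*and $c$ is an absolute constant. Moreover, for fixed $\delta$ they can be learned in time*
$$n^{O\left((m(\log s)^{2d+1}+\log(1/\epsilon))^{d+1}\right)}.$$

**Proof:** Take $F$ from Lemma 5, and put
$$W=4^{R^d},\qquad t=\lceil\log(64sW^2/\epsilon^2)\rceil,\qquad K=36(4\ell)^{4d}\,t .$$
Then $\|F\|\leq W$, and Corollary 4 gives
$$\|F^{>K}\|\leq\sum_r|c_r|\,\|g_r^{>K}\|\leq W\sqrt{s2^{-t}}\leq\epsilon/8 .$$
So Lemma 6 applies. Since $W/\epsilon\leq2^t\leq n^K$, the time is $\mathrm{poly}(n^K,\log1/\delta)$. The bound on $K$ holds because $\ell\leq4\log s$ and $t=O(R^d+\log(1/\epsilon))$.

For the second statement, write $X=m(\log s)^{2d+1}+\log(1/\epsilon)$. We have $c^{4d}=O(\log^ds)$ with an absolute constant: this is clear if $\log s\geq c^4$, and otherwise $d\leq s$ is bounded. Hence
$$K=O\left(m^d\log^{7d}s+\log^{5d}s\cdot\log(1/\epsilon)\right).$$
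If $d\geq2$ then $7d\leq(2d+1)(d+1)$ and $5d\leq(2d+1)d$, so $K=O(X^{d+1})$. If $d=1$ then $F=2L_0$ has degree at most 1. In that case Lemma 6 with $K=1$ and $W=8s$ gives time $\mathrm{poly}(n,s,1/\epsilon)\leq n^{O(X^2)}$. ■

When $d$ is constant and $m$, $\log s$ and $\log(1/\epsilon)$ are polylogarithmic in $n$, so is $K$. This proves Theorem 1.

### 3.4 Discussion

As in [14], the hypothesis is the sign of an integer combination of low-degree parities, and the learner need not know $s$, $d$ or $m$. It can run the procedure of Lemma 6 for $K=1,2,\dots$ with $W=2^K$ and confidence parameter $\delta2^{-K}$, stopping when some estimated error is at most $3\epsilon/4$.

It matters that $K$ is linear in $t$ in Corollary 4. The proof of Theorem 7 needs tails smaller than $W^{-2}$, and $\log W$ is proportional to $m^d$. The bound of [16], namely $\|g^{>K}\|^2\leq2s\,2^{-K^{1/d}/20}$, would lead by our route to $m^{d^2}$ in the exponent.

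Switching lemmas do give a better power of $\log s$. Tal's bound [22] reaches a tail of $2^{-t}$ at degree $O(\log s)^{d-1}t$, where Corollary 4 has the exponent $4d$. This loss fits within the bound of the main theorem. It does show in the special case of one majority gate above subcircuits of constant depth $d$, for which [14, Theorem 9] has the exponent $O(\log^d(s/\epsilon))$. There, Lemma 6 with $F=L_0$ and $W=4s$ gives the exponent $O(\log^{4d}s\cdot\log(s/\epsilon))$ from Corollary 4. With the bound of [16] in its place it gives $O(\log^d(s/\epsilon))$, so that result does not need boosting either.

## References

[1] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14(2), 1994.

[2] R. Beigel. When do extra majority gates help? Polylog(N) majority gates are equivalent to one. *Computational Complexity*, 4:314–324, 1994.

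[3] R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Proc. 6th Structure in Complexity Theory Conference*, 1991.

[4] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[5] Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

[6] C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 53(3):265–299, 2003.

[7] P. Gopalan and R. Servedio. Learning and lower bounds for AC⁰ with threshold gates. ECCC Report TR10-074, 2010.

[8] A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46:129–154, 1993.

[10] P. Harsha and S. Srinivasan. On polynomial approximations to AC⁰. In *Proc. RANDOM*, 2016. arXiv:1604.08121.

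[11] J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proc. 18th Symposium on Theory of Computing*, pages 6–20, 1986.

[12] J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5):1699–1708, 2014.

[13] D. Helmbold and M. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3):551–573, 1995.

[14] J. Jackson, A. Klivans, and R. Servedio. Learnability beyond AC⁰. In *Proc. 34th Symposium on Theory of Computing*, pages 776–784, 2002.

[15] A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. In *Proc. 43rd Symposium on Foundations of Computer Science*, 2002.

[16] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[17] D. J. Newman. Rational approximation to |x|. *Michigan Mathematical Journal*, 11:11–14, 1964.

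[18] A. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[19] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

[20] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41(4):333–338, 1987.

[21] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *Proc. 19th Symposium on Theory of Computing*, pages 77–82, 1987.

[22] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. In *Proc. 32nd Computational Complexity Conference*, 2017. ECCC Report TR14-174.

[23] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113(1):167–183, 1993.
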